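# Caching Before the Rate Budget Is Known in Heterogeneous Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caches are filled off-peak, while the rate available for delivery becomes known only at peak time. This work asks what it costs to fill them without knowing that rate. We consider $K$ receivers with arbitrary cache sizes and demand distributions, independent Gaussian files with arbitrary variances, expected squared error, and a rate constraint on every demand. One placement, given $a$ times the memory and $b$ times the rate, must match at every budget the best distortion achievable when the budget is known. For each fixed non-integer $a>1$, the least $b$ that suffices in all such networks is $\Theta(K^{1/\lfloor a\rfloor})$. For each fixed $b>1$, the least such $a$ is $\Theta(\log K)$. For $b=1$ no finite $a$ suffices in general, even with one file and two receivers. The results hold in the limit of large block length and allow arbitrary coding in both phases.

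**Index Terms.** Caching networks, lossy source coding, successive refinement, oblivious placement, converse bounds.

## I. Introduction

Edge caching moves traffic from congested hours to quiet ones. Cached content serves requests locally, and it also lets one coded transmission serve several receivers [2]. For video, these savings can be spent on quality. Hassanzadeh, Tulino, Llorca and Erkip [1] formulate this as minimizing the expected distortion of Gaussian files under a broadcast rate budget $R$, in a network with unequal caches, popularities and variances.

Their two schemes differ in what must be known in advance. Local Cache-aided Unicast (LC-U) fills the caches without reference to $R$. Cooperative Cache-aided Coded Multicast (CC-CM) performs much better in their experiments, but its cache allocations and storing ranges are optimized for one value of $R$. In practice that value depends on competing traffic and is revealed after the caches are full.

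A single Gaussian file poses no such difficulty, since one bitstream is optimal at every rate [3]. We ask whether a caching network has the same property, and how much extra memory or rate restores it when it does not. As in the competitive analysis of paging [4], the uninformed system receives more resources than the informed one: $a$ times the memory and $b$ times the rate. It may lose nothing in distortion.

### A. Related Work

Lossy caching with preset distortion targets is studied in [5]–[7]. Several works withhold some information from the placement. The decentralized scheme of [6] does not use the individual targets. Parrinello, Ünsal and Elia [8] find the best uncoded placement when only statistics of the quality requirements are known. For lossless files and equal caches, random placement is order-optimal for every number of users [9], and one placement is optimal among uncoded placements for every number of active users [10].

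These works do not treat an unknown budget under receiver-dependent popularities. The only guarantee we know for that problem is $(a,b)=(1,K)$, which is implicit in LC-U (Sec. III). One obstacle is that the informed optimum is itself unknown.

We borrow three techniques. Using a given source code as a channel and signalling over it by superposition is the method of Tian, Chen, Diggavi and Shamai [11]; see also [12]. The telescoping sum in our first converse comes from multilevel diversity coding [13], [14]. The noisy copies of the source in our second converse follow [15], [16].

### B. Contributions

All results concern the Gaussian model of [1] with its per-demand rate constraint.

1. In Sec. IV we show that $(1+\eta)L$ times the memory and $48\eta^{-2}K^{1/L}$ times the rate suffice in every network, for each integer $L\ge1$ and $0<\eta\le1$. The scheme uses optimal codes as black boxes, and its guarantee does not depend on the library size.
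2. In Sec. V we show that, with any fixed memory factor below $L+1$, some networks require a rate factor of order $K^{1/L}$. The worst-case penalty is therefore a staircase. It has order $K$ at $a=1.9$, order $\sqrt K$ at $a=2.1$, and still order $\sqrt K$ at $a=2.9$. Its order at the integers $a\ge2$ is left open.
3. For a rate factor $1+\varepsilon\le2$, a memory factor $O(\varepsilon^{-2}\log K)$ always suffices. A network with one file and two unequal caches needs a factor of order at least $1/\varepsilon$.

## II. System Model and Problem Statement

### A. Source Model

The library consists of independent files $W_1,\dots,W_N$, where $W_n$ has $F$ i.i.d. $\mathcal N(0,\sigma_n^2)$ samples and $\sigma_n^2>0$. Logarithms are to base 2, and rates are in bits per sample. A reconstruction of $W_n$ has *depth* $r$ if its mean squared error per sample is at most $\sigma_n^2 2^{-2r}$.

Gaussian files are successively refinable [3]. Given finitely many rates, each file has a *bitstream* whose first $\lfloor rF\rfloor$ bits give depth $r-o(1)$ as $F\to\infty$, for every listed $r$. By projecting onto a ball, we may assume that the reconstructions have squared norm at most $2\sigma_n^2F$.

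We also use two standard inequalities. If $X$ has $F$ i.i.d. Gaussian entries of variance $v$ and can be estimated from $U$ with mean squared error $e$ per entry, then
$$I(X;U)\ge \tfrac F2\log(v/e).\tag{1}$$
If $X_1,\dots,X_m$ are independent, then
$$\textstyle\sum_i I(X_i;U)\le I(X_1,\dots,X_m;U).\tag{2}$$

### B. Cache-Aided Content Distribution Model

There are $K\ge2$ receivers with cache sizes $\mathbf M=(M_1,\dots,M_K)$. Receiver $k$ requests file $n$ with probability $q_{k,n}$, independently of the others, and $\mathbf d=(d_1,\dots,d_K)$ is the demand. A *network* is a choice of $N$, $\mathbf M$, $\{q_{k,n}\}$ and $\{\sigma_n^2\}$. A code has three parts.

- **Cache encoders.** Receiver $k$ stores a function $Z_k$ of the library, of $M_kF$ bits.
- **Multicast encoder.** For each $\mathbf d$, the sender broadcasts a function $Y$ of the library, of $RF$ bits.
- **Decoders.** Receiver $k$ estimates $W_{d_k}$ from $(\mathbf d,Y,Z_k)$.

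The variable-length codewords allowed in [1] give the same limits, as one sees by repeating a code over many blocks.

**Definition 1.** A table $\Omega=(\Omega_{k,\mathbf d})$ of nonnegative depths is *achievable at* $(\mathbf M,R)$ if, for every $\xi>0$, some code with cache sizes $M_k+\xi$ and rate $R+\xi$ gives each receiver $k$ distortion at most $\sigma_{d_k}^2 2^{-2\Omega_{k,\mathbf d}}+\xi$ under each demand $\mathbf d$.

The expected distortion of a table is
$$D(\Omega)=\mathbb E_{\mathbf d}\Big[\frac1K\sum_{k=1}^K\sigma_{d_k}^2\,2^{-2\Omega_{k,\mathbf d}}\Big].$$
The achievable tables form a closed set, which is bounded by (1). Hence $D$ attains its minimum $D^*(R)$ at some table $\Omega^R$. This minimum is the distortion-rate-memory function of [1]. We call codes approaching $\Omega^R$ *optimal for $R$*.

**Definition 2.** A pair $(a,b)$ with $a,b\ge1$ is *feasible* for a network if the following holds for every finite set $\mathcal R\subset[0,\infty)$ and every $\xi>0$. There is one set of cache encoders, of sizes $aM_k+\xi$, such that each $R\in\mathcal R$ has a multicast encoder of rate $bR+\xi$ and decoders with expected distortion at most $D^*(R)+\xi$.

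Finiteness of $\mathcal R$ is only a convenience. Let $\mathcal R$ increase to the nonnegative rationals, let $\xi\to0$, and approximate real budgets from above. This gives one sequence of placements that serves all budgets. We omit terms that vanish with $\xi$ when they play no role.

We study two worst-case quantities:

- $b^*(K,a)$ is the infimum of the $b$ for which $(a,b)$ is feasible in every network with $K$ receivers.
- $a^*(K,b)$ is the corresponding infimum over $a$.

Finitely many codes can be stored side by side, after repeating them to a common block length. Their cache sizes add, and only the codes used in delivery consume rate. Each receiver keeps its best reconstruction, so the resulting table is an entrywise maximum.

## III. The Local Cache-Aided Unicast Benchmark

In LC-U [1], receiver $k$ stores the first $m^0_{k,n}F$ bits of each bitstream. The allocation minimizes $\sum_n q_{k,n}\sigma_n^2 2^{-2m_{k,n}}$ subject to $m_{k,n}\ge0$ and $\sum_n m_{k,n}\le M_k$.

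**Lemma 1.** *If $\Omega$ is achievable at $(\mathbf M,R)$, there are $m_{k,n}\ge0$ with*
$$\textstyle\sum_n m_{k,n}\le M_k,\qquad \Omega_{k,\mathbf d}\le m_{k,d_k}+R.\tag{3}$$
*Consequently we may take $\Omega^0_{k,\mathbf d}=m^0_{k,d_k}$, and the nondecreasing function*
$$\delta(R)=\tfrac12\log\frac{D^*(0)}{D^*(R)}$$
*satisfies $R/K\le\delta(R)\le R$.*

*Proof.* See Appendix A.

Starting from the LC-U caches, the sender reaches distortion $D^*(R)$ by unicasting $\delta(R)$ further bits per sample to each receiver. Thus $(1,K)$ is always feasible.

For $R>0$, define the *cost ratio*
$$s(R)=R/\delta(R)\in[1,K].$$
It is the rate that the informed optimum spends per bit of improvement. Unicast spends $K$, so it is adequate when $s(R)$ is large.

## IV. The Multi-Scale Scheme

The scheme groups budgets by cost ratio. For each group it stores an optimal code for the largest budget, together with shrunken copies of that code. The copies have geometrically decreasing sizes, so they cover arbitrarily many smaller budgets with little memory.

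### A. Shrinking a Code

An optimal code need not be layered, so it cannot be shrunk by thinning its layers. Applying it to a fraction of the samples also fails at large depths, because the untouched samples dominate the error. The next lemma overcomes both difficulties.

**Lemma 2.** *Let $\Omega$ be achievable at $(\mathbf M,R)$.*

*(i) For $0<\theta\le1/6$, the table $\theta\Omega$ is achievable at $(12\theta\mathbf M,12\theta R)$.*

*(ii) For $\theta>0$ and an integer $B\ge3$, the table $\theta(1-2/B)\Omega$ is achievable at $(\theta\mathbf M,\theta(R+KB))$.*

*Proof.* See Appendix B.

A shrunken code cannot in general refine what a receiver holds from LC-U. It is enough, however, to take the better of the two reconstructions.

**Lemma 3.** *Let $0<R\le R'$ and $u=\delta(R)/\delta(R')\in(0,1]$. Then*
$$uR'=\frac{s(R')}{s(R)}\,R.\tag{4}$$
*Moreover, for $\eta>0$ and $\theta\ge u(1+\eta)/\eta$,*
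$$D\big(\max\{(1+\eta)\Omega^0,\ \theta\Omega^{R'}\}\big)\le D^*(R).$$

*Proof.* See Appendix A.

### B. Scheme Description

Fix an integer $L\ge1$ and $\eta\in(0,1]$, and let $\rho=K^{1/L}$. Assign each positive $R\in\mathcal R$ to one group $i\in\{1,\dots,L\}$ with $\rho^{i-1}\le s(R)\le\rho^i$. Let $R_i$ be the largest budget in group $i$.

**(i) Caching Phase.** The receivers store bitstream prefixes giving the table $(1+\eta)\Omega^0$. For each nonempty group $i<L$, they also store the caches of:

- an optimal code for $R_i$;
- the codes of Lemma 2(i) for the tables $\theta_l\Omega^{R_i}$, where $\theta_l=2^{-l}\eta/24$ and $l\ge0$ takes the finitely many values needed below.

**(ii) Delivery Phase.** For $R=0$ nothing is sent. For $R$ in group $L$, the sender unicasts $\delta(R)$ further bits per sample to each receiver. For $R$ in group $i<L$, let $u=\delta(R)/\delta(R_i)$.

- If $u>\eta^2/48$, the sender uses the optimal code for $R_i$.
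- Otherwise $2u/\eta\le\theta_0$, and it uses the shrunken code with $2u/\eta\le\theta_l<4u/\eta$.

### C. Achievable Pairs

**Theorem 1.** *In every network with $K$ receivers, for every integer $L\ge1$ and every $\eta\in(0,1]$, the pair*
$$a=(1+\eta)L,\qquad b=48\,\eta^{-2}K^{1/L}$$
*is feasible.*

*Proof.* See Appendix C.

Finer groups bring the rate factor arbitrarily close to one.

**Theorem 2.** *There is an absolute constant $C$ such that, in every network with $K$ receivers and $N$ files and for every $\varepsilon\in(0,1]$, the pair $(a,1+\varepsilon)$ is feasible with*
$$a=C\min\big\{\varepsilon^{-2}\log K,\ \ \varepsilon^{-1}\log(NK/\varepsilon)\big\}.$$

*Proof.* See Appendix D.

**Remark 1.** Neither proof uses independence of the requests. Both theorems hold for any joint demand distribution.

## V. Lower Bounds

The bounds in this section hold for all codes, including nonlinear codes that mix files in the caches.

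### A. Unequal Demand Distributions

**Theorem 3.** *Let $L\ge1$, $\Lambda\ge4$ and $K\ge\Lambda^L$ be integers. There is a network with $K$ receivers, equal caches and at most $4K^2/3$ files in which every feasible pair with $a\le(1-3/\Lambda)(L+1)$ satisfies*
$$b>\frac{K^{1/L}}{3\Lambda^3}.$$
*If the variances are also required to be equal, the same holds with the right side divided by $\log K$.*

*Proof.* See Appendix E.

In these networks each receiver has its own files, of $L+1$ types. Higher types contain fewer files and are requested more often. At the $j$-th budget, an informed system caches the types from $j$ upward and unicasts the lower ones. Unicasting type $j$ as well would multiply the rate by roughly $K^{1/L}$. An uninformed system with a much smaller rate factor therefore needs almost a full cache for each type.

### B. Unequal Caches

**Theorem 4.** *Consider one unit-variance file and two receivers with $M_1=0$ and $M_2=2$. If $(a,1+\varepsilon)$ is feasible and $\varepsilon>0$, then $a\ge1/(288\varepsilon)$. In particular, no pair $(a,1)$ is feasible.*

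*Proof.* See Appendix F.

Here an informed sender broadcasts the first $R$ bits per sample, and receiver 2 has cached the next two. The useful part of the bitstream moves as $R$ changes. For this network, Theorem 2 is tight up to a factor $O(\log(2/\varepsilon))$.

## VI. The Rate-Memory Trade-off for an Unknown Budget

**Corollary 1.** *Let $a=1$, or let $a>1$ be a non-integer. Then*
$$b^*(K,a)=\Theta\big(K^{1/\lfloor a\rfloor}\big),$$
*with constants depending only on $a$.*

*Proof.* Let $L=\lfloor a\rfloor$. For the upper bound, use Theorem 1 with $\eta=(a-L)/L$, or LC-U if $a=1$. For the lower bound, use Theorem 3 with $\Lambda=\lceil3(L+1)/(L+1-a)\rceil\ge6$. If $K<\Lambda^L$, the bound $b\ge K^{1/L}/(3\Lambda^3)$ already follows from $b\ge1$. ∎

**Corollary 2.** *For each fixed $b>1$, $a^*(K,b)=\Theta(\log K)$. Uniformly over $b\ge2$ and $K\ge2$,*
$$a^*(K,b)=\Theta\Big(1+\frac{\log K}{\log b}\Big).$$

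*Proof.* Apply Theorem 3 with $\Lambda=6$ and $L=\lfloor\log K/\log(648b)\rfloor$. It gives
$$a>\frac{L+1}2>\frac{\log K}{2\log(648b)},$$
which is trivially true if $L=0$. For $b\ge96$, Theorem 1 with $\eta=1$ gives $a^*\le2\lceil\log K/\log(b/48)\rceil$. For $1<b<96$, use Theorem 2 with $\varepsilon=\min\{b-1,1\}$. ∎

**Remark 2.** At an integer $a\ge2$, our bounds only place $b^*(K,a)$ between constant multiples of $K^{1/a}$ and $K^{1/(a-1)}$. The gap arises because Theorem 1 needs a little memory beyond $L$ full caches.

## VII. Conclusion

Successive refinability of the files does not carry over to a heterogeneous caching network. With no extra rate, no finite memory factor replaces knowledge of the budget in general. With any fixed rate factor above one, a memory factor logarithmic in the number of receivers is sufficient and, in the worst case, necessary. With a fixed non-integer memory factor $a$, the worst-case rate penalty has order $K^{1/\lfloor a\rfloor}$. Particular networks may pay much less. The order at integer memory factors $a\ge2$ and the exact growth of $a^*(K,b)$ as $b\downarrow1$ remain open.

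## Appendix A: Proofs of Lemmas 1 and 3

*Lemma 1.* Let $m_{k,n}=I(W_n;Z_k)/F$. By (2), $\sum_n m_{k,n}\le M_k$. By (1),
$$F\Omega_{k,\mathbf d}\le I(W_{d_k};Z_k,Y)\le Fm_{k,d_k}+FR.$$
Taking a convergent subsequence as $\xi\to0$ gives (3).

Let $D_0$ be the distortion of LC-U without transmission. Since its allocation is a minimizer, (3) gives $D^*(R)\ge2^{-2R}D_0$. In particular $D^*(0)=D_0$. Unicasting $R/K$ further bits per sample to each receiver gives $D^*(R)\le2^{-2R/K}D_0$. ∎

*Lemma 3.* Identity (4) follows from the definition of $s$. A maximum is at least any weighted average. With weights $1/(1+\eta)$ and $\eta/(1+\eta)$, this gives, entrywise,
$$\max\{(1+\eta)\Omega^0,\theta\Omega^{R'}\}\ge\Omega^0+u\Omega^{R'}\ge(1-u)\Omega^0+u\Omega^{R'}.$$
By Hölder's inequality, the last table has distortion at most
$$D^*(0)^{1-u}D^*(R')^u=D^*(0)\,2^{-2u\delta(R')}=D^*(R).\qquad∎$$

## Appendix B: Proof of Lemma 2

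We first prove the following claim.

*For $\theta>0$ and an integer $B\ge3$, memory $\theta\mathbf M$ and rate $\theta R$ suffice for each receiver $k$ to recover the first $\theta(B-2)\lfloor\Omega_{k,\mathbf d}/B\rfloor$ bits per sample of the bitstream of $W_{d_k}$, with vanishing error probability.*

### A. The given code as a channel

Fix a code for $\Omega$ with slack $\xi$ and block length $F_0$. Let $\beta=2^{-2B}$ and $J=\max_{k,\mathbf d}\lfloor\Omega_{k,\mathbf d}/B\rfloor$. Apply the code to the artificial library
$$\widetilde W_n=X_{n,1}+\dots+X_{n,J}+V_n.$$
All summands are independent vectors with i.i.d. centered Gaussian entries. The variance is $\sigma_n^2\beta^{j-1}(1-\beta)$ for $X_{n,j}$ and $\sigma_n^2\beta^J$ for $V_n$. Thus the artificial library has the distribution for which the code was designed.

Fix $k$ and $\mathbf d$, let $n=d_k$, and let $U$ be the estimate of $\widetilde W_n$ at receiver $k$. For $1\le j\le\lfloor\Omega_{k,\mathbf d}/B\rfloor$, its mean squared error is at most $\sigma_n^2\beta^j+\xi$. The identity
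$$X_{n,j}-\Big(U-\sum_{i<j}X_{n,i}\Big)=(\widetilde W_n-U)-\Big(\sum_{i>j}X_{n,i}+V_n\Big)$$
shows that $X_{n,j}$ can be estimated from $(U,X_{n,1},\dots,X_{n,j-1})$ with error at most $4\sigma_n^2\beta^j+2\xi$. By (1), for small $\xi$,
$$\frac1{F_0}I(X_{n,j};U,X_{n,1},\dots,X_{n,j-1})\ge\frac12\log\frac{\sigma_n^2\beta^{j-1}(1-\beta)}{4\sigma_n^2\beta^j+2\xi}>B-2.\tag{5}$$
The last step holds because the middle term tends to $B-1+\frac12\log(1-\beta)$ as $\xi\to0$.

### B. Sending the bitstreams

Use the code on $G$ blocks, and let the real files have $F=\lfloor GF_0/\theta\rfloor$ samples. Cut each real bitstream into consecutive pieces of $GF_0(B-2)$ bits.

For each $(n,j)$, draw an independent codebook with one codeword for each possible piece. Each codeword consists of $G$ independent copies of $X_{n,j}$. Piece $j$ of file $n$ selects a codeword. The selected codewords are added to $G$ independent copies of $V_n$ to form the artificial file, and the given code is applied block by block.

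Condition on any real library. The selected codewords and the decoder outputs are then i.i.d. across blocks, with the law used in (5). The unselected codewords are independent of them. By (5) and Shannon's random coding theorem, receiver $k$ can decode piece $j$ from its outputs and the preceding pieces, with error probability tending to zero as $G\to\infty$.

There are finitely many triples $(k,\mathbf d,j)$. Hence some fixed choice of the codebooks and of the $V_n$ makes the sum of all error probabilities tend to zero. The memory and rate per real sample tend to $\theta(M_k+\xi)$ and $\theta(R+\xi)$. This proves the claim. Since bitstream reconstructions have squared norm $O(F)$, the Cauchy–Schwarz inequality shows that decoding errors add $o(1)$ to the distortion.

### C. The two statements

For (ii), also unicast the next $\theta(B-2)$ bits per sample to each receiver. This costs at most $\theta KB$, and
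$$(B-2)\big(\lfloor\Omega/B\rfloor+1\big)\ge(1-2/B)\Omega.$$

For (i), run two codes side by side, each with memory $6\theta\mathbf M$ and rate $6\theta R$. The first is the code of the claim with $B=3$ and scale $6\theta$. For an entry $\Omega\ge3$, it gives depth $6\theta\lfloor\Omega/3\rfloor\ge\theta\Omega$.

The second applies the given code to a fraction $6\theta$ of the samples and estimates the others by zero. For an entry $\Omega<3$, concavity gives $1-2^{-2\Omega}\ge\frac{63}{64}\cdot\frac\Omega3$. The distortion divided by the variance is then at most
$$1-6\theta(1-2^{-2\Omega})\le1-\tfrac{63}{32}\theta\Omega\le2^{-2\theta\Omega},$$
because $63/32>2\ln2$. ∎

## Appendix C: Proof of Theorem 1

The prefixes occupy $(1+\eta)\mathbf M$. Each group $i<L$ occupies at most $\mathbf M+\sum_{l\ge0}12\theta_l\mathbf M=(1+\eta)\mathbf M$. The total is at most $(1+\eta)L\mathbf M$.

For $R=0$, the prefixes give distortion at most $D^*(0)$. For $R$ in group $L$, the distortion is at most $D^*(0)2^{-2\delta(R)}=D^*(R)$, and the rate is $KR/s(R)\le\rho R$.

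For $R$ in group $i<L$, identity (4) gives $uR_i\le\rho R$.

- If $u>\eta^2/48$, the distortion is at most $D^*(R_i)\le D^*(R)$. The rate is $R_i\le48\rho R/\eta^2$.
- Otherwise $\theta_l\ge2u/\eta\ge u(1+\eta)/\eta$, so Lemma 3 bounds the distortion by $D^*(R)$. The rate is $12\theta_lR_i\le48uR_i/\eta\le48\rho R/\eta$. ∎

## Appendix D: Proof of Theorem 2

Let $B\ge3$ be an integer and $\gamma=1+1/B$. We give two schemes with rate factor $1+O(1/B)$ and memory factors $O(B^2\log K)$ and $O(B\log(NKB))$. All implied constants are absolute, so taking $B$ of order $1/\varepsilon$ proves the theorem. In both schemes the stored prefixes serve $R=0$.

### A. The bound independent of $N$

Store prefixes giving $B\Omega^0$, with memory $B\mathbf M$. Split the positive budgets into three ranges.

*Small budgets: $\delta(R)\le1/B$.* Form $O(B\log K)$ groups in which cost ratios differ by a factor of at most $\gamma$. For each group, store an optimal code for its largest budget $R'$. Repeat all codes over many blocks.

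For $R$ in the group, let $u=\delta(R)/\delta(R')$. Use the stored code on a fraction
$$t=\frac{1-2^{-2\delta(R)}}{1-2^{-2\delta(R')}}\le1$$
of the blocks, and the prefixes on the rest. The distortion is at most $tD^*(R')+(1-t)D^*(0)=D^*(R)$. The inequalities $x/(1+x)\le1-e^{-x}\le x$ give $t\le(1+2/B)u$. By (4), the rate $tR'$ is at most $(1+2/B)\gamma R$.

*Middle budgets: $\delta(R)>1/B$ and $R\le KB^2$.* By Lemma 1, $R>1/B$. Round $R$ up to an integer power of $\gamma$ and use an optimal code for that value. This requires storing $O(B\log(KB))$ codes, and the rate is at most $\gamma R$.

*Large budgets: all others.* Here $R>KB^2$. Again form $O(B\log K)$ groups by cost ratio, and define $R'$ and $u$ as before. Let $c=(1-1/B)^{-1}(1-2/B)^{-1}$. For each group, store the codes of Lemma 2(ii) for $\Omega^{R'}$ with $\theta=c\gamma^{-l}$, for the needed $l\ge0$. They occupy at most $c(B+1)\mathbf M$ per group and achieve the tables $\frac B{B-1}\gamma^{-l}\Omega^{R'}$.

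For $R$ in the group, choose $l$ with $u\le\gamma^{-l}<\gamma u$. Lemma 3 with $\eta=B-1$ bounds the distortion by $D^*(R)$. Since $KB\le R'/B$, the rate is at most
$$c\gamma^{-l}\gamma R'\le c\gamma^2uR'\le c\gamma^3R.$$

The three ranges together use a memory factor $O(B^2\log K)$.

### B. The bound depending on $N$

Each receiver stores its LC-U allocation for cache size $2M_k$. Round each positive budget $R$ up to an integer power $R'$ of $\gamma$, and use an optimal code for $R'$ as follows.

- A receiver with $M_k\ge NR'$ ignores that code. The allocation $m_{k,n}+R'$ in (3) has total at most $2M_k$, so its prefixes give an expected distortion at least as good.
- A receiver with $M_k\le R'/(BK)$ obtains its cache for that code over the link. These transmissions total at most $R'/B$.
- Every other receiver stores its cache for that code in advance.

Receiver $k$ stores a code only if $M_k/N<R'<BKM_k$, which holds for $O(B\log(NKB))$ powers of $\gamma$. The rate is at most $\gamma R'\le\gamma^2R$. ∎

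## Appendix E: Proof of Theorem 3

### A. The network

Let $\rho=K^{1/L}\ge\Lambda$ and $S=\sum_{j=0}^L\rho^j$, so that $K\le S\le4K/3$. Each receiver owns $N_j=\Lambda^{L-j}$ files of type $j$, for $j=0,\dots,L$, and requests only its own files. It chooses type $j$ with probability $Q_j=\rho^j/S$ and then chooses uniformly within that type. There are at most $\frac43K\Lambda^L\le\frac43K^2$ files.

Files of type $j$ have variance $v_j$. We treat the two statements together, using a parameter $\lambda$:

- For the first statement, $v_j=2^{-j}/Q_j$ and $\lambda=1$.
- For the second, $v_j=1$ and $\lambda=\log K$.

Let $P=\sum_jQ_jv_j$ and $x_j=\lambda\Lambda^{j+1}$. Every cache has size $M=\lambda\Lambda^{L+1}/(1-1/\Lambda)$, so that
$$N_jx_j=(1-1/\Lambda)M\quad\text{for all }j.\tag{6}$$

### B. Performance with a known budget

Let $R_0=0$. For $j\ge1$, let $t_j=\lceil2\lambda\Lambda^2\rho^{j-1}\rceil$ and $R_j=t_jx_j$.

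For budget $R_j$, each receiver caches all its files of types $j,\dots,L$ to depth $x_j$. This fits by (6). For $j\ge1$, if at most $t_j$ receivers request types below $j$, the sender unicasts depth $x_j$ to each of them. Otherwise it sends nothing.

Condition on one receiver's request. The number of other receivers requesting types below $j$ is binomial with mean $\mu\le\frac43\rho^{j-1}$. It is at least $t_j$ with probability at most
$$(e\mu/t_j)^{t_j}\le2^{-t_j}\le2^{-2x_j}.$$
Hence, for $j=0,\dots,L$,
$$D^*(R_j)\le2P\,2^{-2x_j}.\tag{7}$$
Also, $KQ_j\ge\frac34\rho^j$ and $t_j\le\frac94\lambda\Lambda^2\rho^{j-1}$, so
$$\frac{R_j}{KQ_j}\le\frac{3\lambda\Lambda^2}{\rho}\,x_j.\tag{8}$$

### C. Memory needed with an unknown budget

Let $(a,b)$ be feasible, and fix caches $Z_1,\dots,Z_K$ that serve $R_0,\dots,R_L$. Let $\Omega$ be the table delivered at rate $bR_j$, and put
$$\omega_j=\frac1K\sum_k\mathbb E\big[\Omega_{k,\mathbf d}\mid d_k\text{ has type }j\big].$$
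Jensen's inequality gives $D(\Omega)\ge Q_jv_j2^{-2\omega_j}$. Together with (7), this gives
$$x_j-\omega_j\le\tfrac12\log\frac{2P}{Q_jv_j}.$$
The right side is at most $1+j/2$ in the first network, and at most $\frac12\log(8K/3)\le\log K$ in the second. In both it is at most $\lambda\Lambda^j$. Therefore
$$\omega_j\ge(1-1/\Lambda)x_j.\tag{9}$$

Let $A$ be the set of receivers requesting type $j$, let $Z_A$ be their caches, and let $W_A$ be their requested files, which are distinct. Let $\mathcal V_j$ collect all files of types below $j$. For a fixed demand, (1), (2) and the independence of $W_A$ and $\mathcal V_j$ give
$$F\sum_{k\in A}\Omega_{k,\mathbf d}\le I(W_A;Y,Z_A\mid\mathcal V_j)\le bR_jF+I(W_A;Z_A\mid\mathcal V_j).\tag{10}$$

Fix $A$, and shift the requests of all its members cyclically within their type-$j$ files. The $N_j$ shifts are equally likely and give disjoint sets of files. By (2), conditioned on $\mathcal V_j$, the last term of (10) therefore has average at most
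$$\frac1{N_j}\big[H(Z_A\mid\mathcal V_j)-H(Z_A\mid\mathcal V_{j+1})\big].$$

For a random set $A$ containing each receiver independently with probability $Q$, define
$$\phi(Q,\mathcal V)=\frac{\mathbb E_A\,H(Z_A\mid\mathcal V)}{KQF}=\frac1{KF}\sum_{k=1}^K\mathbb E_A\,H\big(Z_k\mid Z_{A\cap\{1,\dots,k-1\}},\mathcal V\big).$$
The second form is the chain rule. It shows that $\phi$ is nonincreasing in $Q$ and lies in $[0,aM]$. Averaging (10) over the demands gives
$$N_j\Big(\omega_j-\frac{bR_j}{KQ_j}\Big)\le\phi(Q_j,\mathcal V_j)-\phi(Q_j,\mathcal V_{j+1}).$$

Since $Q_{j+1}>Q_j$, we have $\phi(Q_{j+1},\mathcal V_{j+1})\le\phi(Q_j,\mathcal V_{j+1})$. The right sides therefore sum over $j=0,\dots,L$ to at most $aM$. Using (6), (8) and (9),
$$a\ge(L+1)\Big(1-\frac1\Lambda\Big)\Big(1-\frac1\Lambda-\frac{3\lambda\Lambda^2b}{\rho}\Big).$$
If $b\le\rho/(3\lambda\Lambda^3)$, the right side is at least $(L+1)(1-1/\Lambda)(1-2/\Lambda)$, which exceeds $(L+1)(1-3/\Lambda)$. ∎

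## Appendix F: Proof of Theorem 4

Let $G=\lfloor1/(48\varepsilon)\rfloor+1$, and consider the budgets $R=2j$ for $j=0,\dots,G-1$. Each satisfies $\varepsilon R\le1/24$. Write $\nu_j=16^{-j}$, so that $\nu_j=2^{-2R}$.

The informed scheme described after Theorem 4 gives $2D^*(R)\le\frac{17}{16}\nu_j$. Let $Z$ be the uninformed cache of receiver 2. Let $Y$ be the codeword for budget $R$, together with the negligible cache of receiver 1. Let $D_1,D_2$ be the resulting distortions, so $D_1+D_2\le\frac{17}{16}\nu_j$. By (1),
$$D_1\ge2^{-2(1+\varepsilon)R}\ge2^{-1/12}\nu_j\ge\tfrac{15}{16}\nu_j.$$
It follows that
$$D_1\le2\nu_j,\qquad D_2\le\nu_j/8=2\nu_{j+1}.\tag{11}$$

Let $T_j$ be the file $W$ plus independent white Gaussian noise of variance $\nu_j$. Couple the noises so that $W\to T_G\to\dots\to T_0$ is a Markov chain. Since $Y$ and $Z$ are functions of $W$,
$$\begin{aligned}
I(T_{j+1};Z\mid T_j)&\ge I(T_{j+1};Y,Z\mid T_j)-H(Y\mid T_j)\\
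&=I(T_{j+1};Y,Z)-I(T_j;Y,Z)+I(T_j;Y)-H(Y)\\
&\ge I(T_{j+1};Y,Z)-\big[I(T_j;W)-I(T_j;Y)\big]-H(Y).
\end{aligned}$$

By (1) and (11), the first term is at least
$$\frac F2\log\frac{1+\nu_{j+1}}{D_2+\nu_{j+1}}\ge F\big(R+2-\tfrac12\log3\big).$$
The bracket is at most $\frac F2\log\frac{D_1+\nu_j}{\nu_j}\le\frac F2\log3$, and $H(Y)\le(1+\varepsilon)RF$. Hence
$$H(Z\mid T_j)-H(Z\mid T_{j+1})=I(T_{j+1};Z\mid T_j)\ge F\big(2-\log3-\tfrac1{24}\big)>\frac F3.$$

Summing over $j$ gives $2aF\ge H(Z)\ge GF/3$. Thus $a\ge G/6\ge1/(288\varepsilon)$. If $(a,1)$ were feasible, then $(a,1+\varepsilon)$ would be feasible for every $\varepsilon>0$, which this bound rules out. ∎
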